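# Optimal Sketches of Random Utility Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits it takes to store a random utility model on $n$ items so that the choice distribution of every slate can be recovered within total variation distance $\varepsilon$. Chierichetti, Kumar, and Tomkins (2021) showed that $O(\varepsilon^{-2}n^2\log n)$ bits suffice and that $\Omega(n^2)$ bits are necessary. We close this gap: the answer is $\Theta(\varepsilon^{-2}n^2)$ whenever $n^{-1/2}\le\varepsilon\le 2^{-10}$. For slates of at most $k$ items we obtain $O(\varepsilon^{-2}nk\log(2n/k))$ bits, which is optimal over nearly the same range of $\varepsilon$. The sketches can be decoded in polynomial time. They rest on an elimination algorithm that stores any list of rankings in $O(n)$ bits per ranking, plus a shared list of $O(n)$ slates, so that on every slate almost all the rankings keep their winners.

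## 1 INTRODUCTION

Random utility models (RUMs) are the standard description of choice among discrete alternatives (Block and Marschak, 1960, McFadden and Train, 2000). A RUM is a probability distribution over the rankings of $n$ items. A user who is offered a subset of the items, called a slate, draws a ranking and picks the highest item of the slate. Multinomial logits and their mixtures are special cases.

This generality has a price, since a RUM has exponentially many degrees of freedom. For prediction, however, it is enough to know the choice probabilities approximately. One is thus led to ask how many bits an approximate description, or *sketch*, must have. This number is the metric entropy of the model class. It bounds from below the output size of any algorithm that learns general RUMs on all slates, such as those of Chierichetti et al. (2024).

Chierichetti et al. (2021) answered the question for constant error up to a logarithmic factor. They showed that $O(\varepsilon^{-2}n)$ sampled rankings reproduce all choice distributions within $\varepsilon$, which gives a sketch of $O(\varepsilon^{-2}n^2\log n)$ bits, and they proved a lower bound of $\Omega(n^2)$ bits. For slates of at most $k$ items their sketch has $O(\varepsilon^{-2}nk\log^2 n)$ bits (see also Chierichetti et al., 2023). To our knowledge these bounds have not been improved. The gap cannot be closed by using fewer rankings, because a nearly uniform choice from the full slate already takes $\Omega(n)$ of them. Nor can we shorten a ranking while keeping all its choices, because these determine the ranking.

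This paper determines the optimal size up to a constant factor. In Sections 3 and 4 we show that rankings can be compressed *jointly* to a constant number of bits per item, with only a small fraction of them changing their choice on any one slate. This yields a sketch of $O(\varepsilon^{-2}nk\log(2n/k))$ bits, and hence of $O(\varepsilon^{-2}n^2)$ bits for all slates. For constant $k$ and $\varepsilon$, an arbitrary RUM costs only a constant factor more to store than a single ranking.

The compression uses two known tools. One is a counting argument for the set-maxima problem, due to Fredman (see Graham et al., 1980, Goddard et al., 1993). The other is a theorem on committee elections by Jiang et al. (2020). We combine them in a procedure that repeatedly halves the set of items, in a way that resembles the alternation of sampling and contraction in the spanning tree algorithm of Karger et al. (1995).

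In Section 5 we prove a lower bound that matches in $n$, $k$, and $\varepsilon$. There we also show that approximating a general RUM within a small constant error takes a mixture of $\Theta(n)$ multinomial logits, a number that Chierichetti et al. (2021) determined up to logarithmic factors. Section 6 lists some questions that remain open.

## 2 PRELIMINARIES

Let $V=\{1,\ldots,n\}$ be the set of items, and fix $k$ with $2\le k\le n$. A *slate* is a subset of $V$ with at least 2 and at most $k$ elements. A *ranking* $\pi$ is a linear order on $V$. We write $\pi(S)$ for the highest item of a nonempty set $S$ and call it the *winner* of $S$. Logarithms are to base 2 unless written as $\ln$.

A *table* $P$ assigns to every slate $S$ a signed measure $P_S$ on $S$. We use the norm

$$\|P\| := \max_{S}\,\max_{T\subseteq S}\,|P_S(T)|.$$

For two tables of probability distributions, $\|P-Q\|$ is the largest total variation distance on any slate. The table $\delta_\pi$ puts unit mass on $\pi(S)$ for each $S$. We identify a RUM $\mu$ with its table, the expectation of $\delta_\pi$ over $\pi\sim\mu$.

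An *$\varepsilon$-sketch* consists of an encoder, which maps every RUM $\mu$ to a bit string of a fixed length, and a decoder, which maps this string to a table $Q$ of probability distributions with $\|Q-\mu\|\le\varepsilon$. Both are deterministic and know $n$, $k$, and $\varepsilon$.

There are at most $(2en/k)^k$ pairs $(S,T)$ in the definition of the norm. We put

$$\lambda := \lceil k\log(2en/k)\rceil+1=\Theta(k\log(2n/k)).$$

In particular, a slate can be written in $\lambda$ bits. Here and below we write a subset of bounded size as its index in a lexicographic enumeration. The subset can be recovered from the index in polynomial time.

We next recall the sampling argument of Chierichetti et al. (2021), in a form that we will use twice. Suppose each entry $Z_S(T)$ of a random table $Z$ is a sum of independent mean-zero terms, and the squared lengths of the ranges of these terms add up to at most $c^2$. The exponential moment bound of Hoeffding (1963) gives $\mathrm{E}\exp(\pm tZ_S(T))\le\exp(t^2c^2/8)$. Summing over all $(S,T)$ and both signs and applying Jensen's inequality, we get $\mathrm{E}\|Z\|\le\lambda/t+tc^2/8$ for every $t>0$. Hence

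$$\mathrm{E}\|Z\|\le c\sqrt{\lambda/2}. \qquad (1)$$

Drawing $m$ independent rankings from $\mu$ and taking $c^2=1/m$, we see that there are rankings $\pi_1,\ldots,\pi_m$ with

$$\Big\|\mu-\frac1m\sum_{r=1}^m\delta_{\pi_r}\Big\|\le\sqrt{\frac{\lambda}{2m}}. \qquad (2)$$

Finally, we recall Fredman's argument. Let $B_1,\ldots,B_t$ be nonempty subsets of a set $U\subseteq V$, all known to the decoder, and let $\pi$ be an unknown ranking. Let $c(u)$ be the number of these sets that $u$ wins. The counts $c(u)$ determine the winner of each set. Indeed, look for an item $u$ that lies in exactly $c(u)>0$ of the sets. There is one, namely the highest item of their union, and any such item wins all the sets that contain it. Record this, delete those sets, put $c(u):=0$, and repeat. The counts are nonnegative integers with sum $t$, so we have the following.

**Lemma 1 (Win counts)** *The highest items of $t$ known nonempty subsets of $U$ under a common ranking can be written in $\lceil\log\binom{|U|+t}{t}\rceil\le|U|+t$ bits and recovered in polynomial time. The same holds for the lowest items.*

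## 3 AN ELIMINATION ALGORITHM

Most of this section concerns the following task. We are given rankings $\pi_1,\ldots,\pi_m$ and a number $0<\eta\le1$. We want a short description of rankings $\sigma_1,\ldots,\sigma_m$ such that, for every slate $S$, the winners $\sigma_r(S)$ and $\pi_r(S)$ differ for at most $\eta m$ indices $r$.

Lemma 1 lets us store the winners of $O(n)$ slates in $O(n)$ bits per ranking. The difficulty is to make so few slates, common to all rankings, account for all the others. We will choose them by elections, using the following fact, which is proved in Section 4 (Theorem 4). If each of $N$ voters linearly orders a finite set of candidates, then for every $d>0$ there is a *committee* of at most $24N/d$ candidates with this property:

$$\text{each candidate is strictly preferred to all committee members by at most } d \text{ voters.} \qquad (3)$$

### 3.1 CLAIMS

For each index $r$ we maintain a set $V_r\subseteq V$ of *active* items and a directed graph $G_r$ on $V$. Every arc of $G_r$ leads from a higher to a lower item of $\pi_r$, so $G_r$ is acyclic. A ranking is *consistent* with $G_r$ if every arc leads downward in it.

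At any time, a slate is *open*, *settled*, or *lost* for $r$. An open slate $S$ carries a *claim* $(a,B)$, with a *head* $a\in V_r$ and a nonempty *body* $B\subseteq V_r-\{a\}$. We keep two invariants.

* **(I1)** In $\pi_r$, the head $a$ is above every item of $B$.
* **(I2)** If a ranking $\sigma$ is consistent with $G_r$ and places $a$ above every item of $B$, then $\sigma(S)=\pi_r(S)$.

A slate becomes settled when an update empties its body. By (I2), every ranking consistent with $G_r$ then has the correct winner on $S$. Arcs are never removed, so this remains true. Lost slates are the ones we give up.

Initially $V_r=V$, the graph $G_r$ has no arcs, and every slate $S$ is open with the claim $(\pi_r(S),\,S-\{\pi_r(S)\})$.

We proceed in rounds $j=0,1,\ldots,\lfloor\log n\rfloor-1$. Put

$$n_j:=\lfloor n/2^j\rfloor,\qquad d_j:=\frac{\eta m}{4(j+1)^2}.$$

At the start of round $j$ we will have $|V_r|\le n_j$ for all $r$. A round removes at least half of the active items, first from the bodies and then from the heads. When we discuss an index $r$, the words "higher" and "lower" refer to $\pi_r$ unless another ranking is named.

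### 3.2 RAISING THE BODIES

We hold an election in which the candidates are the slates and the voters are the pairs $(r,u)$ with $u\in V_r$. A slate is *eligible* for the voter $(r,u)$ if it is open for $r$ and its body contains $u$. The voter prefers eligible slates to the others, and among eligible slates prefers those with lower heads. Remaining ties are broken arbitrarily. Let $W$ be a committee satisfying (3) with $d=d_j$.

Every voter who has an eligible slate in $W$ *nominates* their favorite member of $W$. Let $W_r$ be the set of slates nominated by the voters $(r,u)$, $u\in V_r$. Then $|W_r|\le n_j$, and all slates in $W_r$ are open for $r$. If $(r,u)$ nominates a slate, let $f_r(u)$ be the head of that slate. Otherwise $f_r(u)$ is undefined. Since $W_r\subseteq W$, we can equivalently write

$$f_r(u)=\text{the lowest head among the slates in } W_r \text{ whose body contains } u. \qquad (4)$$

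We declare an open slate with claim $(a,B)$ lost for $r$ if, for some $u\in B$, the item $f_r(u)$ is undefined or strictly above $a$. In that case the voter $(r,u)$ strictly prefers the slate to every member of $W$. By (3), each slate is lost in this step for at most $d_j$ indices $r$.

By (I1), $f_r(u)$ is strictly above $u$ whenever it is defined. We add all the arcs $f_r(u)\to u$ to $G_r$. Define the depth of $u\in V_r$ as the number of times $f_r$ can be applied starting from $u$. This is finite, and one application of $f_r$ changes its parity. Let $A_r$ be the larger of the two parity classes, taking the even class in a tie. Then $|A_r|\ge|V_r|/2$, and $f_r$ maps no item of $A_r$ into $A_r$.

For every slate that is still open we make the update

$$B\ \leftarrow\ \big((B-A_r)\cup f_r(B\cap A_r)\big)-\{a\}. \qquad (5)$$

Invariant (I1) is preserved: the slate was not lost, so each new item $f_r(u)$ equals $a$ or is below it, and we have removed $a$. For (I2), let $\sigma$ be consistent with $G_r$ and place $a$ above the new body. For $u\in B\cap A_r$, the item $f_r(u)$ is either $a$ or in the new body, and $\sigma$ places it above $u$. Thus $\sigma$ places $a$ above the old body, and $\sigma(S)=\pi_r(S)$.

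After this step no body meets $A_r$.

### 3.3 LOWERING THE HEADS

We hold a second election, using the updated claims. The voters are the pairs $(r,a)$ with $a\in A_r$. A slate is eligible for $(r,a)$ if it is open for $r$ and has the head $a$. Eligible slates again come first, and among them the voter prefers those whose body $B$ has a higher winner $\pi_r(B)$. Let $W'$ be a committee satisfying (3) with $d=d_j$, and define the nominations and the sets $W'_r$ as before. If $(r,a)$ nominates a slate with the claim $(a,B)$, put

$$g_r(a):=\pi_r(B). \qquad (6)$$

Otherwise $g_r(a)$ is undefined. When defined, $g_r(a)$ is below $a$ by (I1), and it is outside $A_r$ because it belongs to a body. We add all the arcs $a\to g_r(a)$ to $G_r$.

Consider an open slate whose claim $(a,B)$ has $a\in A_r$. We declare it lost for $r$ if $g_r(a)$ is undefined or strictly below $\pi_r(B)$. The voter $(r,a)$ then strictly prefers the slate to every member of $W'$. So in this step, too, each slate is lost for at most $d_j$ indices. If the slate is not lost, we make the update

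$$(a,B)\ \leftarrow\ \big(g_r(a),\,B-\{g_r(a)\}\big). \qquad (7)$$

Invariant (I1) is preserved because $g_r(a)$ is at least as high as every item of $B$. For (I2), a ranking consistent with $G_r$ places $a$ above $g_r(a)$. If it also places $g_r(a)$ above $B-\{g_r(a)\}$, then it places $a$ above all of $B$.

Now no claim mentions an item of $A_r$. We end the round by setting $V_r\leftarrow V_r-A_r$, which gives $|V_r|\le\lfloor n_j/2\rfloor=n_{j+1}$.

After the last round $|V_r|\le1$. An open slate needs two active items, so every slate is settled or lost. Let $\sigma_r$ be the ranking that a fixed topological sorting procedure obtains from $G_r$. Then $\sigma_r(S)=\pi_r(S)$ unless $S$ is lost for $r$, and the number of indices for which $S$ is lost is at most

$$\sum_j 2d_j\le\frac{\eta m}{2}\sum_{j\ge0}\frac1{(j+1)^2}<\eta m.$$

### 3.4 WRITING DOWN THE GRAPHS

The decoder needs the maps $f_r$ and $g_r$ of every round. Listing their values would take order $n\log n$ bits per ranking. Instead, the encoder writes the following for the first election of round $j$.

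1. The committee $W$, once for all $r$.

2. For each $r=1,\ldots,m$:

   (a) the subset $W_r$ of $W$;

   (b) the winners $\pi_r(S)$ of the slates $S\in W_r$, using Lemma 1 with $U=V$;

   (c) the values (4), using Lemma 1 with $U=V_r$.

For the second election it does the same with $W'$, $W'_r$, and the values (6).

We check by induction on the elections that this can be decoded. Parts 1, 2(a), and 2(b) give the initial claim of each slate in $W_r$. Such a slate is open for $r$, so it has been open at all earlier times. Its current claim is therefore obtained by replaying the updates (5) and (7), which use only maps and sets that are already known. The decoder never has to decide whether a slate is lost. Knowing the current claims, it knows the sets whose lowest items are taken in (4), and part 2(c) gives $f_r$. From $f_r$ it computes $A_r$. The second election yields $g_r$ in the same way. Each part has a length that the decoder can compute, apart from the committees, which we write with an end marker. Decoding takes time polynomial in $n$, $m$, and $1/\eta$.

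It remains to count the bits. An election in round $j$ has at most $mn_j$ voters, so its committee has at most

$$K_j:=24\,mn_j/d_j=96\,(j+1)^2n_j/\eta$$

members. Since $\sum_j(j+1)^2n_j=O(n)$, all committees together take $O(n\lambda/\eta)$ bits.

For one ranking and one election, part 2(a) selects one of at most $(eK_j/n_j)^{n_j}$ subsets. Part 2(b) takes at most $\lceil\log\binom{n+n_j}{n_j}\rceil=O((j+1)n_j)$ bits, because $n_j\ge n/2^{j+1}$. Part 2(c) concerns at most $n_j$ subsets of $V_r$ and takes at most $2n_j$ bits. Over all rounds, one ranking thus costs

$$O\Big(\sum_j n_j\big(j+\log(2/\eta)\big)\Big)=O\big(n\log(2/\eta)\big)$$

bits. We have proved the following.

**Theorem 2 (Joint compression of rankings)** *Let $\pi_1,\ldots,\pi_m$ be rankings and let $0<\eta\le1$. There is a string of $O(mn\log(2/\eta)+n\lambda/\eta)$ bits from which one can compute, in time polynomial in $n$, $m$, and $1/\eta$, rankings $\sigma_1,\ldots,\sigma_m$ such that for every slate $S$ we have $\sigma_r(S)\ne\pi_r(S)$ for at most $\eta m$ indices $r$.*

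### 3.5 FROM RANKINGS TO MODELS

Apply Theorem 2 with $\eta=\varepsilon/2$ to the rankings in (2), with $m=\lceil2\lambda/\varepsilon^2\rceil$. The uniform distribution on $\sigma_1,\ldots,\sigma_m$ is then a RUM within $\varepsilon$ of $\mu$, and it takes $O(\varepsilon^{-2}n\lambda\log(2/\varepsilon))$ bits. This is the desired bound for constant $\varepsilon$. To remove the last logarithm we store many rankings coarsely and few rankings accurately, as in multilevel Monte Carlo (Giles, 2008).

Let $L:=\lceil\log(18/\varepsilon)\rceil$, and for $\ell=0,\ldots,L$ put

$$m_\ell:=\lambda\,4^L2^{-\ell},\qquad\eta_\ell:=4^{-\ell}.$$

Take $m_0$ rankings satisfying (2). We will choose index sets $\{1,\ldots,m_0\}=I_0\supset I_1\supset\cdots\supset I_L$ with $|I_\ell|=m_\ell$. Given $I_\ell$, we compress the rankings $\pi_r$, $r\in I_\ell$, with parameter $\eta_\ell$ and call the results $\sigma_r^\ell$. Let $F_\ell$ and $E_\ell$ be the averages over $I_\ell$ of the tables $\delta_{\pi_r}$ and $\delta_{\sigma_r^\ell}$, respectively. For $\ell<L$, let $E'_\ell$ be the average of $\delta_{\sigma_r^\ell}$ over $I_{\ell+1}$.

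To choose $I_{\ell+1}$, split $I_\ell$ into pairs and keep one index of each pair, independently and uniformly at random. With $R_r:=\delta_{\pi_r}-\delta_{\sigma_r^\ell}$ we have

$$Z_\ell:=(F_\ell-E_\ell)-(F_{\ell+1}-E'_\ell)=\frac1{m_\ell}\sum_{\text{pairs }\{r,r'\}}\pm(R_r-R_{r'}),$$

where the signs are independent and uniform. For a fixed $(S,T)$, the entries of the tables $R_r$ lie in $\{-1,0,1\}$, and at most $\eta_\ell m_\ell$ of them are nonzero. Using $(x-y)^2\le2x^2+2y^2$, we may apply (1) with $c^2=8\eta_\ell/m_\ell$. We can therefore fix $I_{\ell+1}$ so that

$$\|Z_\ell\|\le2\sqrt{\eta_\ell\lambda/m_\ell}=2\cdot2^{-\ell/2}\,2^{-L}.$$

The sketch consists of the $L+1$ compressed lists and one bit per pair to identify the sets $I_\ell$. Its length is

$$O\Big(\sum_{\ell=0}^L\big(m_\ell\,n(\ell+1)+n\lambda4^\ell\big)\Big)=O(n\lambda4^L)=O(\varepsilon^{-2}n\lambda).$$

The decoder can evaluate the table $Q:=E_L+\sum_{\ell<L}(E_\ell-E'_\ell)$ on any given slate. By telescoping, $F_0-Q=(F_L-E_L)+\sum_{\ell<L}Z_\ell$. Since $\|F_L-E_L\|\le\eta_L\le2^{-L}$, we obtain from (2) that

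$$\|\mu-Q\|\le2^{-L}\Big(\frac1{\sqrt2}+1+\frac2{1-2^{-1/2}}\Big)<9\cdot2^{-L}\le\varepsilon/2.$$

Each $Q_S$ has total mass 1 but may have negative entries. Their total absolute value $\nu$ is at most $\varepsilon/2$, because $\mu_S$ is nonnegative. The decoder replaces them by zero and divides the other entries by $1+\nu$. This gives a probability distribution and changes the measure of any set by at most $\nu$. We have reached our main result.

**Theorem 3 (Main)** *For all $2\le k\le n$ and $0<\varepsilon<1$, random utility models on $n$ items have an $\varepsilon$-sketch of $O(\varepsilon^{-2}nk\log(2n/k))$ bits for slates of at most $k$ items. In particular, $O(\varepsilon^{-2}n^2)$ bits suffice for all slates. The distribution on any given slate can be decoded in time polynomial in $n$ and $1/\varepsilon$.*

## 4 UNDOMINATED COMMITTEES

We still owe a proof that small committees with property (3) exist. Up to the value of the constant, this is a special case of a theorem of Jiang et al. (2020), which builds on the stable lotteries of Cheng et al. (2020). Charikar et al. (2025) give better constants. To keep the paper self-contained, we include a short version of the argument of Jiang et al.

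Let there be $N$ voters, each with a linear order on a finite nonempty set of candidates. Say that a candidate $c$ *beats* a committee $W$ for a voter who strictly prefers $c$ to every member of $W$.

We first show how to serve half of the voters. Let $U$ be a nonempty set of voters and $q\ge0$ an integer. We claim that there are a committee $W$ with $|W|\le q$ and a set $U'\subseteq U$ with $|U'|\ge|U|/2$ such that every candidate beats $W$ for at most $2|U|/(q+1)$ voters of $U'$.

For $q=0$, take $W=\emptyset$ and $U'=U$. For $q\ge1$, consider any distribution on the candidates, and draw $c$ and $q$ committee members from it independently. By symmetry, $c$ beats this committee for a given voter with probability at most $1/(q+1)$. By the minimax theorem there is thus a distribution $\Delta$ on nonempty committees of at most $q$ members such that

$$\sum_{v\in U}\Pr_{X\sim\Delta}\{c\text{ beats }X\text{ for }v\}\le\frac{|U|}{q+1}\qquad\text{for every candidate }c. \qquad (8)$$

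For a voter $v$, let $c_v$ be a median, in the order of $v$, of the favorite member of $X\sim\Delta$. That is, the favorite is at least as good as $c_v$ with probability at least $1/2$, and at most as good with probability at least $1/2$. By averaging, some $W$ in the support of $\Delta$ has a member at least as good as $c_v$ for at least half of the voters $v\in U$. Let $U'$ be these voters. If $c$ beats $W$ for $v\in U'$, then $v$ strictly prefers $c$ to $c_v$, and so $v$ contributes at least $1/2$ to the sum in (8). The claim follows.

Now let $\kappa:=\sum_{i\ge0}2^{-i/2}=2+\sqrt2$ and $x:=2\kappa N/d$. Start with all the voters. For $i=0,1,\ldots$, apply the claim to the remaining voters with $q_i:=\lfloor x2^{-i/2}\rfloor$ and remove the voters served, until none remain. At most $N2^{-i}$ voters take part in step $i$.

The union of the resulting committees has at most $\kappa x\le24N/d$ members. A candidate who beats the union for a voter also beats the committee of the step in which that voter was served. The number of such voters is therefore at most

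$$\sum_{i\ge0}\frac{2N2^{-i}}{x2^{-i/2}}=\frac{2\kappa N}{x}=d.$$

**Theorem 4 (Undominated committees; Jiang et al., 2020)** *For any $N$ voters and any $d>0$, there is a committee of at most $24N/d$ candidates that no candidate beats for more than $d$ voters.*

## 5 LOWER BOUNDS

We now show that Theorem 3 is optimal. The proof hides a binary matrix in a RUM and recovers most of it from approximate subset sums, as in the reconstruction attacks of Dinur and Nissim (2003). The construction is close to those of Liberty et al. (2016) for itemset frequency sketches. We then give a separate argument for mixtures of multinomial logits.

### 5.1 THE NUMBER OF BITS

Let $n^{-1/2}\le\varepsilon\le2^{-10}$ and $K:=\max\{k,\varepsilon^{-2}\}$, so that $K\le n$. Put

$$p:=\lceil k/16\rceil,\qquad b:=\lfloor\log(4n/K)\rfloor,\qquad s:=\lfloor(1024\varepsilon)^{-2}\rfloor,\qquad m:=pbs.$$

We divide the indices $1,\ldots,m$ into $p$ *groups*, each group into $b$ *cells*, and each cell into $s$ numbered *positions*.

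We need a list $\mathcal H$ of $64s$ vectors in $\{-1,1\}^s$ such that

$$\frac1{|\mathcal H|}\sum_{h\in\mathcal H}|\langle h,y\rangle|\ge\frac{\|y\|_2}{32}\ge\frac{\|y\|_1}{32\sqrt s}\qquad\text{for all }y\in\{-1,0,1\}^s. \qquad (9)$$

A random list works with positive probability. For a uniform $h$ we have $\mathrm E\langle h,y\rangle^2=\|y\|_2^2$ and $\mathrm E\langle h,y\rangle^4\le3\|y\|_2^4$. By the Paley–Zygmund inequality, $|\langle h,y\rangle|\ge\|y\|_2/2$ with probability at least $3/16$. By Hoeffding's inequality, this happens for less than $1/16$ of the list with probability at most $e^{-2s}$. As there are only $3^s<e^{2s}$ vectors $y$, some list satisfies (9).

We introduce items called *blockers*, each of which *covers* a set of indices.

* For each group other than the first, and each set of its cells, there is a blocker that covers exactly those cells.
* For the first group there is a blocker for each set of its cells, each $h\in\mathcal H$, and each sign. It covers those cells and also, in every cell of every group, the positions at which $h$ has that sign.

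The number of blockers is $2^b(p-1+128s)\le(4n/K)(K/8)=n/2$. The remaining $q\ge n/2$ items are called *probes*.

Let $x$ be a binary matrix with a row for each probe and a column for each index. We write $x_{v,z}\in\{0,1\}^s$ for the part of row $v$ in cell $z$. For each index $r$, define a ranking that lists, from the top,

1. the blockers that cover $r$,
2. the probes $v$ with entry 1 in column $r$,
3. the other blockers,
4. the other probes.

Let $\mu^x$ be the uniform distribution on these $m$ rankings.

Consider a slate made of a probe $v$ and one blocker from each group. It has $p+1\le k$ items. The probe wins under the $r$th ranking exactly when its entry in column $r$ is 1 and no blocker of the slate covers $r$. Given any set $Z$ of cells and any $h\in\mathcal H$, we can choose the blockers so that the uncovered indices are precisely the positions in the cells of $Z$ where $h$ is positive. We can do the same for the positions where $h$ is negative. The winning probabilities of $v$ on these two slates differ by

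$$\frac1m\sum_{z\in Z}\langle h,x_{v,z}\rangle.$$

Suppose that $\mu^x$ and $\mu^{x'}$ have the same sketch. Their winning probabilities then differ by at most $2\varepsilon$. Fix $v$ and put $y_z:=x_{v,z}-x'_{v,z}$. We get $|\sum_{z\in Z}\langle h,y_z\rangle|\le4\varepsilon m$ for all $Z$ and $h$. Taking for $Z$ first the cells with a positive term and then the others gives $\sum_z|\langle h,y_z\rangle|\le8\varepsilon m$. Averaging over $h$ and using (9), we find

$$\sum_z\|y_z\|_1\le256\,\varepsilon\sqrt s\,m\le m/4.$$

So $x$ and $x'$ differ in at most a quarter of their $qm$ entries. The binary entropy of $1/4$ is less than $0.82$, and hence at most $2^{0.82qm}$ matrices share a sketch. The sketch must therefore have at least $0.18\,qm\ge0.09\,npbs$ bits.

**Theorem 5 (Optimality)** *Let $2\le k\le n$ and $n^{-1/2}\le\varepsilon\le2^{-10}$. Every $\varepsilon$-sketch for slates of at most $k$ items has*

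$$\Omega\Big(\frac{nk}{\varepsilon^2}\,\log\frac{2n}{\max\{k,\varepsilon^{-2}\}}\Big)$$

*bits, even if only the winning probabilities of single items must be accurate within $\varepsilon$.*

If $\varepsilon^{-2}\le\max\{k,n^{0.99}\}$, the logarithm in this bound is within a constant factor of $\log(2n/k)$. Together with Theorem 3 this gives the following.

**Corollary 6** *If $\varepsilon\le2^{-10}$ and $\varepsilon^{-2}\le\max\{k,n^{0.99}\}$, then the shortest $\varepsilon$-sketch has $\Theta(\varepsilon^{-2}nk\log(2n/k))$ bits. For $k=n$ it has $\Theta(\varepsilon^{-2}n^2)$ bits throughout the range $n^{-1/2}\le\varepsilon\le2^{-10}$.*

### 5.2 THE NUMBER OF LOGIT COMPONENTS

A multinomial logit has positive weights $w(i)$ and picks $i\in S$ with probability $w(i)/w(S)$, where $w(S)=\sum_{u\in S}w(u)$. Let $k=n$. Every table $\delta_\pi$ is a limit of multinomial logits. Thus, by (2), a mixture of $O(\varepsilon^{-2}n)$ of them approximates any RUM within $\varepsilon$ (Chierichetti et al., 2021).

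For a lower bound, let $q>n/4$ be the largest power of two with $2q\le n$, and let $H$ be a $q\times q$ Hadamard matrix. Take a set $I$ of $q$ items to index its columns, and $q$ other items to index its rows. For each $i\in I$, form a ranking that starts with the items $j$ having $H_{ji}=-1$ and continues with $i$. Let $\mu$ be uniform on these rankings. On the slate $I\cup\{j\}$, the item $i$ wins with probability $(1+H_{ji})/(2q)$.

Suppose that a mixture of $t$ multinomial logits, with weights $w_c$ and mixing proportions $\alpha_c$, is within $\varepsilon$ of $\mu$. Its corresponding winning probabilities are

$$P_{ji}=\sum_{c=1}^t\frac{w_c(I)}{w_c(I)+w_c(j)}\cdot\frac{\alpha_cw_c(i)}{w_c(I)}.$$

The matrix $M$ with entries $M_{ji}:=2qP_{ji}-1$ thus has rank at most $t+1$, and $\sum_{j,i}|M_{ji}-H_{ji}|\le4\varepsilon q^2$.

Moreover, $P_{ji}\le\beta_i:=\sum_c\alpha_cw_c(i)/w_c(I)$, and the $\beta_i$ sum to 1. So at least $q/2$ columns have $\beta_i\le2/q$. In these columns $|M_{ji}-H_{ji}|\le4$, and the squared differences add up to at most $16\varepsilon q^2$. On the other hand, these columns of $H$ are orthogonal and have length $\sqrt q$. By the Eckart–Young theorem the squared differences add up to at least $q(q/2-t-1)$. For $\varepsilon\le1/64$ we conclude that $t\ge q/4-1$.

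**Theorem 7 (Logit mixtures)** *For every fixed $0<\varepsilon\le1/64$, the number of multinomial logits needed in the worst case for a mixture to approximate a RUM within $\varepsilon$ on all slates is $\Theta(n)$.*

## 6 CONCLUDING REMARKS

We have shown that a random utility model on $n$ items can be stored in $O(\varepsilon^{-2}n^2)$ bits, with polynomial-time access to the choice distribution of every slate. This size is optimal for $n^{-1/2}\le\varepsilon\le2^{-10}$, and the same method gives optimal bounds for slates of bounded size.

Theorem 2 provides more than a sketch requires. It preserves the choices of individual rankings, and it applies to a list of any length. For example, ranked ballots can be archived at a constant number of bits per candidate and ballot, plus a shared part of $O(n^2)$ bits. Whichever candidates later withdraw, the first remaining choice of 99 percent of the ballots is recovered correctly.

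Our lower bound does not cover $\varepsilon<n^{-1/2}$, and we do not know the optimal size there. The main open question, however, concerns the encoder. Its elections have all the slates as candidates, and we have not given an efficient way to hold them when $k$ is large. Can a sketch of $O(\varepsilon^{-2}n^2)$ bits be constructed from sampled rankings in time polynomial in $n$ and $1/\varepsilon$?
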